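# WHICH SMOOTH BILEVEL EQUILIBRIUM PROBLEMS ADMIT A CONVERGENT METHOD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an equilibrium problem constrained by demicontractive fixed point problems and pseudomonotone equilibrium problems, on a bounded closed convex set $C$ of dimension at least three in a separable Hilbert space. The upper-level bifunction is fixed, its diagonal gradient $F$ is continuously differentiable (slightly less suffices), and no monotonicity is assumed. The lower level is accessed through exact evaluations. Let $Z$ be the set of upper-level equilibria on the whole of $C$. We prove that if some randomized method converges weakly to a solution with probability at least $p>0$ for every lower level, then $F$ is pseudomonotone on each segment that misses $Z$, and strictly so if $p>1/2$. When $Z$ is weakly closed, the strict condition is also sufficient for a deterministic method to exist. When $C$ is compact and $F$ is pseudomonotone, the inexact simultaneous projection method converges for all lower levels as soon as any method does. The constant $1/2$ is optimal, and smoothness cannot be weakened to Lipschitz continuity.

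**Key Words and Phrases:** Bilevel equilibrium problem, demicontractive mapping, pseudomonotonicity, randomized method.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 47H10, 65K15, 90C60.

## 1. Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space and $C\subset\mathcal H$ is a bounded closed convex set containing four affinely independent points. For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal and a convex set $K\subset C$, write
$$S(K,f)=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.$$
A *lower level* consists of finitely many demicontractive mappings $S_i:C\to C$ $(i\in I)$ and pseudomonotone bifunctions $g_j$ $(j\in J)$. The bilevel equilibrium problem is:
$$\text{Find } x^*\in S(\Omega,f),\quad\text{where }\ \Omega=\bigcap_{i\in I}Fix(S_i)\cap\bigcap_{j\in J}S(C,g_j).\tag{1.1}$$
What is known about it depends on the upper level $f$.

*Strongly monotone upper level:* Yamada's hybrid steepest descent method [20] converges strongly over the fixed points of nonexpansive mappings, and Maingé [12] allowed demicontractive ones. Anh, Hong and Gibali [2] solved (1.1) by an inexact simultaneous projection method. These results need no error bound for the lower level.

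*Monotone upper level:* For paramonotone operators in finite dimensions, Ogura and Yamada [16] showed that the distance to the solution set tends to zero. Moudafi [13] obtained weak convergence under a condition on the generated sequence. The recent methods of [4, 7] give weakly convergent averages under geometric conditions on the lower level.

*Nonmonotone upper level:* Samadi and Yousefian [18] compute approximate stationary points of a nonconvex objective when the lower level is weakly sharp.

*Negative results:* Rates of convergence can fail to be computable [15], and the optimal value can be out of reach of zero-respecting first-order methods with a prescribed number of steps [21]. Several classical methods can diverge on smooth convex problems [3]. None of these results excludes the existence of a convergent method.

This raises the question of how far the strong monotonicity in [2] can be weakened if one is free to change the method. For which $f$ does *any* method converge for all lower levels? We answer this for smooth $f$, without assuming any monotonicity. Let $F(x)$ be the gradient of $f(x,\cdot)$ at $x$, and put $Z=S(C,f)$. Consider the following conditions, imposed on all $x\ne y$ with $[x,y]\subset C\setminus Z$:
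$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0,\tag{PM}$$
$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle>0.\tag{SPM}$$
These are pseudomonotonicity and strict pseudomonotonicity [9] away from $Z$. We show that any uniform positive probability of convergence forces (PM), and a uniform probability above $1/2$ forces (SPM). Conversely, (SPM) yields a deterministic weakly convergent method if $Z$ is weakly closed. The necessity statements allow complete knowledge of $f$, unlimited memory and arbitrary averaging. To our knowledge, they are the first to derive generalized monotonicity from the mere existence of a convergent method.

The proof uses a resisting oracle in the tradition of [14]. The way probability accumulates in it is inspired by the hierarchy theorem of probabilistic inductive inference [17]. Its curvature argument is a planar form of the first-order criteria for pseudomonotonicity [6].

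Section 2 fixes the model and collects four lemmas. Section 3 proves necessity and sufficiency. Section 4 applies them to the method of [2], to nonconvex minimization and to affine models. Section 5 shows that the results are sharp.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $Pr_K$ for the metric projection, and $D$ for the diameter of $C$. A mapping $S:C\to C$ with fixed points is *$\xi$-demicontractive*, $0\le\xi<1$, if
$$\langle x-S(x),x-w\rangle\ge\tfrac{1-\xi}{2}\|x-S(x)\|^2,\quad\forall x\in C,\ w\in Fix(S).\tag{2.1}$$
Any $w\in C$ satisfying this inequality for all $x$ is a fixed point, so $Fix(S)$ is closed and convex. The mapping is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-S(x_n)\to0$ imply $S(x)=x$.

A lower level is *admissible* if it satisfies the hypotheses used in the proof of [2, Theorem 3.1]:

- $\Omega\neq\emptyset$, and each $S_i$ is $\xi$-demicontractive and demiclosed at zero.
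- Each $g_j$ vanishes on the diagonal, is jointly weakly continuous, and is convex and subdifferentiable in its second variable.
- Each $g_j$ is pseudomonotone, that is, $g_j(x,y)\ge0\Rightarrow g_j(y,x)\le0$.
- There are $c_1,c_2>0$ with $g_j(x,y)+g_j(y,z)\ge g_j(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $C$.

For a continuous convex function $\varphi$ on $C$, put
$$\mathrm{prox}_\varphi(x)=\operatorname{argmin}\{\varphi(z)+\tfrac12\|z-x\|^2:z\in C\}.$$
This mapping is firmly nonexpansive, and its fixed points are the minimizers of $\varphi$. Taken alone, with $g_j=0$, it forms an admissible lower level, which we call *proximal*.

We use two assumptions on the upper level.

**(A1)** Each $f(x,\cdot)$ is convex, and there is a continuous $F:C\to\mathcal H$ such that
$$\lim_{t\downarrow0}t^{-1}f(x,x+t(y-x))=\langle F(x),y-x\rangle,\quad\forall x,y\in C.$$

**(A2)** The restriction of $F$ to any tetrahedron in $C$ is Lipschitz continuous, and is continuously differentiable on a relatively open subset of full volume.

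Assumption (A2) holds if $F$ is $C^1$ near $C$, or if $\mathcal H=\mathbb R^d$ and $F$ is Lipschitz and semialgebraic. Under (A1), for convex $K\subset C$,
$$S(K,f)=\{x\in K:\langle F(x),y-x\rangle\ge0\ \ \forall y\in K\}.$$
In particular, $Z$ is closed and $K\cap Z\subset S(K,f)$.

A *deterministic method* knows $C,f,\xi,c_1,c_2$. At step $k$ it chooses a query $q^k\in C$, receives the exact values $S_i(q^k)$ and functions $g_j(q^k,\cdot)$, and outputs $x^k\in\mathcal H$. Queries and outputs are arbitrary functions of the answers received so far. A *randomized method* also depends on a random seed. We require only that $q^k$ and $x^k$ be measurable in the seed for each fixed lower level. Define
$$\pi(f)=\sup_{\text{methods}}\ \inf_{\text{admissible lower levels}}\ \mathbb P\big(x^k\text{ converges weakly to a point of }S(\Omega,f)\big).$$

**Lemma 2.1.** ([1, Lemma 3.1]) *Let the lower level be admissible and $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$. For $x\in C$ put*
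$$y=\operatorname*{argmin}_{z\in C}\{\rho g_j(x,z)+\tfrac12\|z-x\|^2\},\qquad T_j(x)=\operatorname*{argmin}_{z\in C}\{\rho g_j(y,z)+\tfrac12\|z-x\|^2\}.$$
*Then, for all $z\in C$ and $w\in S(C,g_j)$,*
$$\rho[g_j(x,z)-g_j(x,y)]\ge\langle y-x,y-z\rangle,$$
$$\|T_j(x)-w\|^2\le\|x-w\|^2-(1-2\rho c_1)\|x-y\|^2-(1-2\rho c_2)\|y-T_j(x)\|^2.$$

If $x_n\rightharpoonup x$ and $x_n-T_j(x_n)\to0$, the second inequality gives $x_n-y_n\to0$, and the first then gives $x\in S(C,g_j)$. It follows that $Fix(T_j)=S(C,g_j)$, and that $T_j$ is $0$-demicontractive and demiclosed at zero.

The next lemma is standard (compare [5]).

**Lemma 2.2.** *Assume (A1) and (SPM). If $K\subset C\setminus Z$ is nonempty, closed and convex, then $S(K,f)$ is a single point $x(K)$. It is the only $x\in K$ such that*
$$\langle F(y),y-x\rangle\ge0,\quad\forall y\in K.\tag{2.2}$$

*Proof.* Given finitely many $y\in K$, Brouwer's theorem gives a solution on their convex hull. By (SPM), it satisfies (2.2) for those $y$. Weak compactness gives an $x$ satisfying all of (2.2). Replacing $y$ by $x+t(y-x)$ and letting $t\downarrow0$ shows that any such $x$ lies in $S(K,f)$. Two distinct solutions would contradict (SPM). □

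Fix a dense sequence $\{e_n\}$ in $C$. The next two lemmas adapt the selection procedure of [11] and the shrinking projections of [19].

**Lemma 2.3.** *One can choose a point $\mathrm{sel}(A)$ in each nonempty weakly compact $A\subset C$ so that $\mathrm{sel}(A_k)\to\mathrm{sel}(\bigcap_kA_k)$ strongly for every decreasing sequence of such sets.*

*Proof.* Put $A^0=A$ and $A^l=A^{l-1}\cap\bar B(e_{n_l},2^{-l})$, where $n_l=n_l(A)$ is the least index making this set nonempty. Let $\mathrm{sel}(A)$ be the only point of $\bigcap_lA^l$.

Now let $A_k\downarrow A$. A weakly closed set that misses $A$ also misses $A_k$ for large $k$. By induction on $l$, we get $n_l(A_k)=n_l(A)$ for large $k$, and then $\|\mathrm{sel}(A_k)-\mathrm{sel}(A)\|\le2^{1-l}$. □

**Lemma 2.4.** *There is a deterministic procedure which, for every admissible lower level, constructs closed convex sets $C=K_1\supset K_2\supset\cdots$ with intersection $\Omega$, using finitely many queries for each.*

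*Proof.* Let $n(k)$ take every index value infinitely often, and put $z^k=Pr_{K_k}(e_{n(k)})$. Let $d^k$ be a longest vector among the $z^k-S_i(z^k)$ and $z^k-T_j(z^k)$. Define
$$K_{k+1}=\{w\in K_k:\langle d^k,z^k-w\rangle\ge\tfrac{1-\xi}2\|d^k\|^2\}.$$
By (2.1), $K=\bigcap_kK_k$ contains $\Omega$. Along the indices with $n(k)=n$, we have $z^k\to z:=Pr_K(e_n)$ and $\frac{1-\xi}2\|d^k\|\le\|z^k-z\|\to0$. Demiclosedness gives $z\in\Omega$. The points $Pr_K(e_n)$ are dense in $K$, so $K=\Omega$. □

## 3. Main results

**Theorem 3.1.** *Assume (A1) and (A2). Suppose that a randomized method converges weakly to a solution of (1.1) with probability at least $p$ for every proximal lower level. If $p>0$, then (PM) holds. If $p>1/2$, then (SPM) holds.*

*Proof.* Suppose that (SPM) fails. There are two cases.

- *Case A:* (PM) holds. We must show that $p\le1/2$.
- *Case B:* (PM) fails. We must show that $p=0$.

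The argument has four steps.

**Step 1.** *Reduction to a family of planar problems.*

For a segment $[x,y]\subset C\setminus Z$ with $x\neq y$, put $h(s)=\langle F(x+s(y-x)),y-x\rangle$. In Case A there is such a segment with $h(0)\ge0=h(1)$. Applying (PM) from each endpoint gives $h\equiv0$. In Case B there is one with $h(0)\ge0>h(1)$. Moving $x$ to the last zero of $h$, we may assume that $h(0)=0$ and $h<0$ on $(0,1]$.

Since $x\notin Z$, there is $v_0\in C$ with $\langle F(x),v_0-x\rangle<0$. Since $h(0)=0$, it is not on the line through $x$ and $y$. Choose $v_1\in C$ near $v_0$, with the same strict inequality, such that $x,y,v_0,v_1$ are affinely independent. For $(s,t,r)\in[0,1]^3$ and $0<\delta\le1/2$, put
$$v_r=(1-r)v_0+rv_1,\qquad X_r(s,t)=x+\delta s(y-x)+\delta t(v_r-x).$$
These points lie in the tetrahedron spanned by $x,y,v_0,v_1$. For small $\delta$, the denominator of
$$\mu_r(s,t)=\frac{\langle F(X_r(s,t)),y-x\rangle}{\langle F(X_r(s,t)),x-v_r\rangle}$$
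is bounded below by a positive constant independent of $\delta$. By (A2), $\mu$ is Lipschitz on the cube and $C^1$ on an open subset of full measure. Its Lipschitz constant in $t$ is $O(\delta)$, so we can fix $\delta$ such that
$$|\mu_r(s,t)-\mu_r(s,t')|\le\tfrac14|t-t'|.\tag{3.1}$$
Note that $\mu_r(s,0)$ has the sign of $h(\delta s)$. Let $\ell$ be a continuous affine function on $\mathcal H$ with $\ell(X_r(s,t))=s$.

Given an interval $[a,b]\subset[0,1]$, let $\Theta$ be the set of continuous concave functions $\theta:[a,b]\to[0,1)$. For $\theta\in\Theta$ put
$$\Omega_r(\theta)=\{X_r(s,t):a\le s\le b,\ 0\le t\le\theta(s)\}.$$
The number $\langle F(X_r(s,t)),X_r(s',t')-X_r(s,t)\rangle$ is a positive multiple of $\mu_r(s,t)(s'-s)-(t'-t)$. Hence $X_r(s,t)\in S(\Omega_r(\theta),f)$ exactly when $t=\theta(s)$ and
$$\theta(s')\le\theta(s)+\mu_r(s,\theta(s))(s'-s),\quad\forall s'\in[a,b].\tag{3.2}$$

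For fixed $r$, let $\Sigma(\theta)$ be the set of $s\in[a,b]$ satisfying (3.2). We say that every $\theta\in\Theta$ has *rank $0$*. We say that $\theta$ has *rank $m+1$* if $\Sigma(\theta)$ is a nondegenerate interval and, for each nonempty open interval $U\subset\Sigma(\theta)$ and each $\eta>0$, there is $\tilde\theta\in\Theta$ of rank $m$ with
$$\theta\le\tilde\theta\le\theta+\eta,\qquad\Sigma(\tilde\theta)\subset U.\tag{3.3}$$

**Step 2.** *There are nondegenerate intervals $[a,b]$ and $[r_1,r_2]$ such that, for every $r\in[r_1,r_2]$, the set $\Theta$ contains a function of rank $1$ in Case A, and a function having every rank in Case B.*

*Case A.* Take both intervals equal to $[0,1]$, and take $\theta=0$. Since $\mu_r(s,0)=0$, we have $\Sigma(\theta)=[0,1]$. Given $U$, pick $s_0\in U$ and put $\tilde\theta(s)=\varepsilon(2-|s-s_0|)$ with $\varepsilon>0$ small. By (3.1), $|\mu_r(s,\tilde\theta(s))|\le\varepsilon/2$. So for $s\ne s_0$, inequality (3.2) for $\tilde\theta$ fails at $s'=s_0$. This gives (3.3).

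*Case B.* On the open set where $\mu$ is $C^1$, put
$$\kappa=\partial_s\mu+\mu\,\partial_t\mu.$$
Suppose that $\kappa\ge0$ there. By Fubini's theorem and (3.1), for almost every $(t,r)$ the Lipschitz function $u(s)=\mu_r(s,t)$ satisfies $u'\ge-|u|/4$ almost everywhere. Gronwall's inequality for $u^-=\max\{-u,0\}$ gives $u^-(1)\le2u^-(0)$. By continuity this holds for all $(t,r)$. But at $t=0$ we have $u(0)=0>u(1)$, a contradiction.

Hence there are $\kappa_0>0$ and a box $[a,b]\times[t_1,t_2]\times[r_1,r_2]\subset(0,1)^3$ on which $\mu$ is $C^1$ and $\kappa\le-\kappa_0$. Shorten $[a,b]$ so that $(b-a)(\max|\mu|+\kappa_0)<(t_2-t_1)/3$. Fix $r\in[r_1,r_2]$, and let $\mathcal T$ be the family of solutions of
$$\theta'(s)=\mu_r(s,\theta(s))+\omega(s),\qquad\theta(a)=t_0.\tag{3.4}$$
Here $t_0$ ranges over the open middle third of $[t_1,t_2]$. The function $\omega$ ranges over the continuous nonincreasing functions on $[a,b]$ with $\max|\omega|<\kappa_0$ whose zero set is a nondegenerate interval.

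These solutions exist on $[a,b]$ and stay in $[t_1,t_2]$. They are concave, because $\omega$ is nonincreasing and
$$\frac{d}{ds}\mu_r(s,\theta(s))=\kappa+\omega\,\partial_t\mu<0.$$
Thus $\mathcal T\subset\Theta$.

Moreover, $\Sigma(\theta)=\{\omega=0\}$. Indeed, if $\omega(s)=0$, then (3.2) is the tangent inequality. If $\omega(s)>0$, then $s<b$ and (3.2) fails just to the right of $s$. The case $\omega(s)<0$ is symmetric.

Let $\theta\in\mathcal T$ and let $U\subset\Sigma(\theta)$ be a nonempty open interval. Choose a continuous nonincreasing $\chi$, with $|\chi|\le1$, whose zero set is a nondegenerate interval in $U$. Let $\tilde\theta$ solve (3.4) with the data $\omega+\varepsilon\chi$ and $t_0+\sqrt\varepsilon$. For small $\varepsilon>0$ we have $\tilde\theta\in\mathcal T$ and $\Sigma(\tilde\theta)=\{\chi=0\}\subset U$.

By (3.1), the difference $\Delta=\tilde\theta-\theta$ satisfies $\Delta'=\beta(s)\Delta+\varepsilon\chi$ with $|\beta|\le1/4$. Variation of constants gives
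$$\tfrac12\sqrt\varepsilon-2\varepsilon\le\Delta\le2\sqrt\varepsilon+2\varepsilon.$$
So (3.3) holds for small $\varepsilon$. By induction, every member of $\mathcal T$ has every rank.

**Step 3.** *Construction of lower levels that reveal $\theta$ only from above.*

Let $\mathcal P$ be the countable set of minima of finitely many affine functions with rational coefficients. A *list* is a finite sequence $\lambda=(\theta_1,\dots,\theta_N)$ in $\mathcal P$ with $1\ge\theta_1\ge\dots\ge\theta_N>0$ on $[a,b]$. It *fits* $\theta\in\Theta$ if $\theta_N>\theta$ on $[a,b]$. A *name* of $\theta$ is an infinite sequence converging uniformly to $\theta$, all of whose initial parts are lists fitting $\theta$.

For every $\eta>0$, some member of $\mathcal P$ lies strictly between $\theta$ and $\theta+\eta$, and $\mathcal P$ is closed under finite minima. So every list fitting $\theta$ extends to a name of $\theta$.

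For irrational $r\in(0,1)$, let $Q_l$ be the closed dyadic interval of length $2^{-l}$ containing $r$. For a name $\nu=(\theta_l)$ of $\theta$, put
$$W_l=\bigcup_{r'\in Q_l}\Omega_{r'}(\theta_l),\qquad\varphi_\nu=\sup_{l\ge1}2^{-l}\operatorname{dist}(\cdot,W_l)^2.$$
In the affine coordinates $(s,t,\zeta)$ with $\zeta=r't$, the set $W_l$ is given by
$$a\le s\le b,\qquad0\le t\le\theta_l(s),\qquad t\min Q_l\le\zeta\le t\max Q_l.$$
So $W_l$ is compact and convex, and $\varphi_\nu$ is convex and Lipschitz on $C$. The fixed point set of $S_\nu=\mathrm{prox}_{\varphi_\nu}$ is $\bigcap_lW_l=\Omega_r(\theta)$.

For a list $\lambda$ of length $N$, define $\varphi_\lambda$ and $S_\lambda$ in the same way, using $l\le N$. As $\lambda$ and $r$ vary, only countably many mappings $S_\lambda$ arise. The runs of the method against all of them therefore involve countably many random queries. The sets $\Pi_r=X_r([a,b]\times(0,1])$ are pairwise disjoint. Hence we can fix an irrational $r\in[r_1,r_2]$ such that, almost surely, none of these queries lies in $\Pi_r$.

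Let $B=X_r([a,b]\times\{0\})$, which is contained in every $W_l$. We say that a list $\lambda$ of length $N$ *settles* $q\in C$ if
$$q\in B\qquad\text{or}\qquad\varphi_\lambda(S_\lambda(q))\ge2^{-N}D^2.$$
We need two facts.

(a) *If $\lambda$ settles $q$, then $S_{\lambda'}(q)=S_\lambda(q)$ for every list or name $\lambda'$ extending $\lambda$, and every such list settles $q$.* Indeed, $\varphi_{\lambda'}\ge\varphi_\lambda$, with equality at $S_\lambda(q)$.

(b) *If $\nu$ is a name of $\theta$ and $q\in C\setminus\Pi_r$, then some initial list of $\nu$ settles $q$.* We may assume that $q\notin B$, so that $q\notin\Omega_r(\theta)$. Put $z=S_\nu(q)$. If $\varphi_\nu(z)=0$, then $z\ne q$ and $\varphi_\nu\le\frac12\|\cdot-z\|^2$. The point $(z+q)/2$ would then have a smaller proximal objective than $z$. So $\varphi_\nu(z)>2^{-N}D^2$ for some $N$. For the initial list $\lambda$ of length $N$, we have $\varphi_\nu=\varphi_\lambda$ near $z$ in $C$. By convexity $z=S_\lambda(q)$, which proves (b).

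Fix a name $\nu$. We claim that, almost surely, for each $k$ some initial list of $\nu$ settles the first $k$ queries of the run against $S_\nu$. Suppose that an initial list $\lambda$ settles the first $k-1$ queries. By (a), the $k$-th query is also that of the run against $S_\lambda$. By the choice of $r$ it avoids $\Pi_r$, so (a) and (b) complete the induction.

For an open set $U\subset\mathbb R$, let $E(\lambda,k,U)$ be the event that, in the run against $S_\lambda$, the list $\lambda$ settles the first $k$ queries and $\ell(x^k)\in U$. Let $\nu|N$ be the initial list of length $N$, and let $x^k_\nu$ be the outputs against $S_\nu$. By (a) and the claim,
$$\mathbb P\big(E(\nu|N,k,U)\big)\uparrow\mathbb P\big(\ell(x_\nu^k)\in U\big)\quad\text{as }N\to\infty.\tag{3.5}$$

**Step 4.** *Let $\theta$ have rank $m$, let $U\supset\Sigma(\theta)$ be open, and let $\lambda$ fit $\theta$. For all $k_0$ and $\eta>0$, there are $k\ge k_0$ and a list $\lambda'$, extending $\lambda$ and fitting $\theta$, such that*
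$$\mathbb P\big(E(\lambda',k,U)\big)\ge(m+1)p-\eta.\tag{3.6}$$

For any name $\nu$ of $\theta$, the sequence $\ell(x^k_\nu)$ converges to a point of $\Sigma(\theta)$ with probability at least $p$. For $m=0$, extend $\lambda$ to a name and apply Fatou's lemma and (3.5).

Assume the assertion for $m$, and let $\theta$ have rank $m+1$. Choose $L>4/\eta$ nonempty open intervals $U_0,\dots,U_{L-1}\subset\Sigma(\theta)$ with disjoint closures. Starting from $\lambda_0=\lambda$, we construct lists $\lambda_n$ fitting $\theta$ and times $k_n$.

Given $\lambda_{n-1}$, use (3.3) to choose $\tilde\theta\ge\theta$ of rank $m$ with $\Sigma(\tilde\theta)\subset U_{n\bmod L}$. Take it so close to $\theta$ that $\lambda_{n-1}$ fits it. The induction hypothesis gives $k_n>k_{n-1}$ and an extension $\lambda_n'$ of $\lambda_{n-1}$, fitting $\tilde\theta$, with
$$\mathbb P\big(E(\lambda_n',k_n,U_{n\bmod L})\big)\ge(m+1)p-\eta/4.$$
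Since $\tilde\theta\ge\theta$, this list also fits $\theta$. Append a term below $\theta+1/n$ to obtain a list $\lambda_n$ fitting $\theta$.

The lists $\lambda_n$ form a name $\nu$ of $\theta$. By (3.5),
$$\mathbb P\big(\ell(x_\nu^{k_n})\in U_{n\bmod L}\big)\ge(m+1)p-\eta/4,\quad\forall n\ge1.\tag{3.7}$$
For some $i$, the probability that $\ell(x^k_\nu)$ converges to a point of $\overline{U_i}$ is at most $1/L$. So it converges to a point of the open set $U\setminus\overline{U_i}$ with probability at least $p-\eta/4$. Therefore
$$\mathbb P\big(\ell(x^k_\nu)\in U\setminus\overline{U_i}\big)\ge p-\eta/2\quad\text{for all large }k.\tag{3.8}$$
Take $k=k_n$ with $n$ large and $n\equiv i\pmod L$. The events in (3.7) and (3.8) are disjoint, so $\mathbb P(\ell(x^k_\nu)\in U)\ge(m+2)p-3\eta/4$. By (3.5), a long enough initial list of $\nu$ satisfies (3.6) for $m+1$. This proves Step 4.

Consequently, $(m+1)p\le1$ whenever a function of rank $m$ exists. Step 2 now gives $p\le1/2$ in Case A and $p=0$ in Case B. □

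The sets $\Omega_r(\theta)$ are compact and at most two-dimensional, so every problem used above has a solution.

**Theorem 3.2.** *Assume (A1) and (A2), and let $Z$ be weakly closed. The following are equivalent.*

(i) *Some deterministic method converges weakly to a solution of (1.1) for every admissible lower level.*

(ii) $\pi(f)>1/2$.

(iii) *Condition (SPM) holds.*

(iv) *$S(K,f)$ is a single point for every nonempty closed convex $K\subset C\setminus Z$.*

*If $C$ is compact, the convergence in (i) can be taken to be strong.*

*Proof.* Clearly (i) implies (ii). Theorem 3.1 gives (ii)⇒(iii), and Lemma 2.2 gives (iii)⇒(iv). If (SPM) fails on $[x,y]$, then both endpoints belong to $S([x,y],f)$. So (iv) implies (iii).

Assume (iii). With the sets $K_k$ of Lemma 2.4, output
$$x^k=\begin{cases}\mathrm{sel}(K_k\cap Z)&\text{if }K_k\cap Z\ne\emptyset,\\ x(K_k)&\text{otherwise.}\end{cases}$$
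If $\Omega\cap Z\neq\emptyset$, Lemma 2.3 gives $x^k\to\mathrm{sel}(\Omega\cap Z)\in S(\Omega,f)$.

If $\Omega\cap Z=\emptyset$, weak compactness gives $K_k\cap Z=\emptyset$ for large $k$. By (2.2), $\langle F(y),y-x^k\rangle\ge0$ for all $y\in\Omega$. Every weak cluster point of $\{x^k\}$ lies in $\Omega$ and satisfies these inequalities, so it equals $x(\Omega)$. Thus $x^k\rightharpoonup x(\Omega)$. On a compact $C$, weak and strong convergence coincide. □

The set $Z$ is weakly closed if $C$ is compact, if $F$ is pseudomonotone on $C$, or if each $f(\cdot,y)$ is weakly upper semicontinuous, as in [2]. The method in the proof serves only to establish existence, and no efficiency is claimed for it.

## 4. Applications

Assumptions (A1) and (A2) remain in force. As in [2], let $Pr_C^\epsilon(x)$ be the set of $z\in C$ with $\langle x-z,z-w\rangle\ge-\epsilon^2/4$ for all $w\in C$. Such points satisfy $\|z-w\|^2\le\|x-w\|^2+\epsilon^2/2$. With constant lower-level parameters and exact diagonal gradients, the scheme of [2] reads
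$$\begin{cases}x^0\in C,\\ y^k=(1-\alpha)x^k+\alpha S_i(x^k),&i\text{ maximizing }\|x^k-S_i(x^k)\|,\\ z^k=T_j(y^k),&j\text{ maximizing }\|y^k-T_j(y^k)\|,\\ x^{k+1}\in Pr_C^{\epsilon_k}\big(z^k-\gamma_kF(z^k)\big).\end{cases}\tag{4.1}$$
Here $0<\alpha<1-\xi$, $0\le\epsilon_k\le\gamma_k$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

**Corollary 4.1.** *Let $C$ be compact and $\pi(f)>1/2$. Then (4.1) converges strongly to a solution of (1.1) for every admissible lower level with $\Omega\cap Z=\emptyset$. If $F$ is pseudomonotone on $C$, it does so for every admissible lower level.*

*Proof.* Theorem 3.1 gives (SPM). The rest follows the pattern of [12, 16]. Put
$$R_k=\max_i\|x^k-S_i(x^k)\|^2+\max_j\|y^k-T_j(y^k)\|^2.$$
By (2.1) and Lemma 2.1, there are $c,M>0$ such that, for all $w\in\Omega$,
$$\|x^{k+1}-w\|^2\le\|x^k-w\|^2-cR_k-2\gamma_k\langle F(z^k),z^k-w\rangle+M\gamma_k^2.\tag{4.2}$$
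If $R_k\to0$ and $x^k\to\bar x$ along a sequence of indices, then $z^k\to\bar x$ along it and $\bar x\in\Omega$.

*Case 1: $\Omega\cap Z=\emptyset$.* Take $w=x(\Omega)$ and $a_k=\|x^k-w\|^2$. By (SPM), $\langle F(\bar x),\bar x-w\rangle>0$ for all $\bar x\in\Omega\setminus\{w\}$. By compactness, for each $\eta>0$ there is $c_\eta>0$ such that
$$a_k\ge\eta\ \Rightarrow\ \max\{R_k,\langle F(z^k),z^k-w\rangle\}\ge c_\eta.$$
For large $k$, (4.2) then gives $a_{k+1}\le a_k-c_\eta\gamma_k$ whenever $a_k\ge\eta$. It always gives $a_{k+1}\le a_k+O(\gamma_k)$. Hence $\limsup a_k\le\eta$, and $x^k\to w$.

*Case 2: $F$ is pseudomonotone on $C$ and $\Omega\cap Z\ne\emptyset$.* For $w\in\Omega\cap Z$, we have $\langle F(z),z-w\rangle\ge0$ for all $z\in C$. By (4.2), $\|x^k-w\|$ converges, $R_k\to0$, and $\sum\gamma_k\langle F(z^k),z^k-w\rangle<\infty$. So some cluster point $\bar x\in\Omega$ satisfies $\langle F(\bar x),\bar x-w\rangle=0$.

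If $\bar x\notin Z$, choose $y\ne\bar x$ in $[w,\bar x]$ with $[y,\bar x]\cap Z=\emptyset$. Then $\langle F(y),\bar x-y\rangle\ge0=\langle F(\bar x),\bar x-y\rangle$, contrary to (SPM). So $\bar x\in\Omega\cap Z$, and taking $w=\bar x$ gives $x^k\to\bar x$. □

For bounded $C$, compactness is already implicit in [2]. If $f$ is $\beta$-strongly monotone and weakly continuous, then $x_n\rightharpoonup x$ implies $\beta\|x_n-x\|^2\le-f(x_n,x)-f(x,x_n)\to0$.

**Corollary 4.2.** *Let $u$ be $C^2$ near $C$, and let $f(x,y)=\langle\nabla u(x),y-x\rangle$, so that (1.1) asks for a stationary point of $u$ on $\Omega$. If $Z$ is countable and $u$ is not quasiconvex on $C$, then $\pi(f)=0$.*

*Proof.* By the mean value theorem, there are $x,y\in C$ with $\langle F(x),y-x\rangle>0>\langle F(y),y-x\rangle$. These inequalities survive small perturbations, so we may assume that $x\notin Z$. Let $y$ vary over a short segment in $C$ that is not collinear with $x$. The resulting segments $[x,y]$ meet only at $x$, so one of them misses $Z$. Thus (PM) fails, and Theorem 3.1 applies. □

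For affine models with an interior equilibrium, strong monotonicity of $F$ cannot be weakened at all.

**Corollary 4.3.** *Let $\mathcal H=\mathbb R^d$ and $F(x)=A(x-\bar x)$, where $A$ is invertible and $\bar x\in\operatorname{int}C$. A deterministic method converging to a solution for every admissible lower level exists if and only if $A+A^T$ is positive definite.*

*Proof.* Positive definiteness implies (SPM). Conversely, suppose that $\langle Ah,h\rangle\le0$ for some $h\ne0$. Choose $z\ne0$ with $\langle Az,h\rangle=0$. For small $\varepsilon>0$, the point $x=\bar x+\varepsilon z$ is interior and $F(x)\ne0$, so $x\notin Z$. Then (SPM) fails on $[x,x+\varepsilon'h]$ for small $\varepsilon'>0$. Apply Theorem 3.2. □

## 5. Examples

In both examples, $C=[-1,1]^3$ and $f(x,y)=\langle\nabla u(x),y-x\rangle$. The sets $K_k$ are those of Lemma 2.4.

**Example 5.1.** *The constant $1/2$ is optimal.* Let
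$$u(x)=x_3+\frac{x_2^2+x_3^2}{4-x_1^2},\qquad A=[-1,1]\times\{(0,0)\}.$$
Since $\partial_3u\ge1/3$, we have $Z\subset\{x_3=-1\}$. On $A$ we have $\nabla u=(0,0,1)$. So (SPM) fails, and $\pi(f)\le1/2$.

The function $\|y\|^2/\tau$ is jointly convex for $\tau>0$, strictly convex in $y$, and strictly decreasing in $\tau$ when $y\ne0$. Since $4-x_1^2$ is strictly concave, $u$ is convex, and it is affine only on segments contained in $A$. Hence $S(\Omega,f)$ is either a single point or equal to $\Omega\cap A$.

Now toss a fair coin once. On heads, output a minimizer of $u$ on $K_k$. On tails, output $\mathrm{sel}(K_k\cap A)$, or $0$ if this set is empty. The first rule succeeds in the first case and the second rule in the second. Thus $\pi(f)=1/2$.

**Example 5.2.** *Lipschitz continuity cannot replace (A2).* Let $N\subset[-1,1]$ be a symmetric, closed, nowhere dense set of positive measure, which may be arbitrarily small. Put
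$$u(x)=\psi(x_1)+x_2^2+x_3,\qquad\psi'(s)=\int_0^s(1-M\mathbf 1_N(\tau))\,d\tau,$$
with $M$ so large that $\psi'(-1)>0>\psi'(1)$. Then $F=\nabla u$ is Lipschitz, and it is affine near every point with $x_1\notin N$. Again $Z\subset\{x_3=-1\}$, and (PM) fails on $[-1,1]\times\{(0,0)\}$. Nevertheless, a deterministic method converges for every admissible lower level.

First, $S(\Omega,f)$ is totally disconnected. Any two solutions $x,y$ satisfy $\langle F(x),y-x\rangle\ge0$ and $\langle F(y),x-y\rangle\ge0$. Adding these gives
$$(\psi'(x_1)-\psi'(y_1))(x_1-y_1)+2(x_2-y_2)^2\le0.$$
The first coordinates of a connected set of solutions therefore form an interval on which $\psi'$ is nonincreasing. Since $N$ is nowhere dense, this interval is a point. The displayed inequality then gives $x_2=y_2$, and the original two give $x_3=y_3$.

We now locate a solution by Brouwer degree, in the spirit of essential components [10]; see [8, Section 2.1] for the properties of the degree. For nonempty closed convex $K\subset C$, the zeros of
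$$\Phi_K(x)=x-Pr_K\big(x-F(Pr_C(x))\big)$$
form $S(K,f)$. Also, $\Phi_{K_k}\to\Phi_\Omega$ uniformly on bounded sets.

Let $\mathcal U$ be the countable family of nonempty finite unions of open rational balls. Call $U\in\mathcal U$ *essential* if $\Phi_\Omega$ has no zero on $\partial U$ and has nonzero degree on $U$. Every essential set contains a solution, and a rational ball $U_0\supset C$ is essential.

If $U$ is essential, the solutions in $U$ form a compact totally disconnected set. They can be covered by finitely many arbitrarily small members of $\mathcal U$ with disjoint closures inside $U$. By additivity of the degree, one of these is essential.

Enumerate the pairs $(U,i)\in\mathcal U\times\{1,2,\dots\}$. Reject $(U,i)$ permanently at any time $k\ge i$ at which $\min_{\partial U}\|\Phi_{K_k}\|<1/i$ or $\Phi_{K_k}$ has degree zero on $U$. By uniform convergence, $U$ is essential exactly when some pair $(U,i)$ is never rejected.

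At time $k$, choose successively for $l=1,\dots,k$ the first unrejected pair $(U_l,i_l)$ with $U_l\subset U_{l-1}$ and $\operatorname{diam}U_l\le2^{-l}$. Such a pair exists, since no pair with $i>k$ has been rejected. Output a point of $U_k$. By induction on $l$, each $U_l$ is eventually constant and essential. So the outputs converge to a solution, and $\pi(f)=1$.

## References

[1] P.N. Anh, *A hybrid extragradient method extended to fixed point problems and equilibrium problems*, Optimization, **62**(2013), 271-283.

[2] P.N. Anh, N.V. Hong, A. Gibali, *Inexact simultaneous projection method for solving bilevel equilibrium problems*, Fixed Point Theory, **24**(2023), 487-506.

[3] J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., **195**(2022), 553-603.

[4] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

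[5] R.W. Cottle, J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., **75**(1992), 281-295.

[6] J.-P. Crouzeix, J.A. Ferland, *Criteria for differentiable generalized monotone maps*, Math. Program., **75**(1996), 399-406.

[7] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, arXiv:2512.20791.

[8] F. Facchinei, J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] S. Karamardian, S. Schaible, *Seven kinds of monotone maps*, J. Optim. Theory Appl., **66**(1990), 37-46.

[10] S. Kinoshita, *On essential components of the set of fixed points*, Osaka Math. J., **4**(1952), 19-22.

[11] K. Kuratowski, C. Ryll-Nardzewski, *A general theorem on selectors*, Bull. Acad. Polon. Sci., **13**(1965), 397-403.

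[12] P.E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems*, SIAM J. Control Optim., **47**(2008), 1499-1515.

[13] A. Moudafi, *Proximal methods for a class of bilevel monotone equilibrium problems*, J. Glob. Optim., **47**(2010), 287-292.

[14] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci., **11**(2015), no. 4; arXiv:1506.05127.

[16] N. Ogura, I. Yamada, *Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping*, Numer. Funct. Anal. Optim., **24**(2003), 129-135.

[17] L. Pitt, *Probabilistic inductive inference*, J. ACM, **36**(1989), 383-433.

[18] S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511.

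[19] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276-286.

[20] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Stud. Comput. Math., **8**(2001), 473-504.

[21] H. Zhang, L. Chen, J. Xu, J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, Adv. Neural Inf. Process. Syst., **37**(2024).
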